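# Noisy Triggers Need Polynomially Fewer Poisons: Exact Exponents for Backdoors in Low-Dimensional Single-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Arora (2025) gave sufficient conditions for gradient descent to learn a backdoor in the token selection of one attention head. At fixed trigger strength, their conditions require poisoning a constant fraction of the data. We determine how far this can be lowered when the dimension is polynomially smaller than the signal norm $\|\mu\|$. We assume $n$ clean samples per class, $\|\mu\|=n^\kappa$ with $0<\kappa<1$, standard Gaussian noise, one relevant token, a frozen head, and fixed sequence length and trigger strength. Suppose the attacker perturbs each training trigger by independent $\sigma$-sub-Gaussian noise; the original attack is the case $\sigma=0$. With polynomially fewer than
$$m_*=\big(n/\|\mu\|\big)^{\min\{1,\;2/(1+\sigma^2)\}}$$
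dirty-label poisons, no iterate of gradient descent is backdoored, however long training runs. For a single-target attack with Gaussian perturbations, the bound is tight. Polynomially more than $m_*$ poisons move attention permanently to the trigger, and the prediction flips if their number also exceeds $\sqrt n/\|\mu\|$ polynomially. Thus noise of vanishing size relative to the trigger can lower the exponent of the poisoning budget.

## 1. Introduction

A backdoor attack inserts a trigger into a few training inputs so that the trained model misbehaves whenever the trigger reappears (Gu et al., 2017). Its feasibility depends on the number of inputs the attacker must control. Experiments on language models suggest that this number can be tiny compared with the training set (Wan et al., 2023; Souly et al., 2025).

Wang and Arora (2025) introduced a tractable model of such attacks on attention. Clean tokens are noisy, while the trigger is one fixed vector. They prove success under conditions on the training trajectory and a lower bound on the trigger strength that grows as the poisoning rate falls. This leaves two questions. How few poisons can their attack use if training runs for arbitrarily long? Can an equally uninformed attacker do better?

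We answer both in a low-dimensional regime of their model (Assumption 1). The answers depend on the *variance* of the training trigger, which their attack sets to zero.

Our contributions are the following.

1. We prove a lower bound that holds at every iteration. The attack of Wang and Arora needs $(n/\|\mu\|)^{1-o(1)}$ poisons, and its $\sigma$-sub-Gaussian randomizations need $m_*^{1-o(1)}$ (Theorem 4.1).

2. We show that Gaussian randomization attains $m_*$ for token selection in the single-target attack, with no assumption on the trajectory (Theorem 4.2). For example, if $\|\mu\|=\sqrt n$, a backdoor costs $n^{1/2+o(1)}$ poisons with a fixed trigger and $n^{1/10+o(1)}$ with $\sigma=3$.

3. We show that in the range opened up by randomization, the model misclassifies about half of its own poisons, even when the backdoor works on almost every test input (Corollary 4.3).

## 2. Related Work

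### 2.1. Budgets for Backdoor Attacks

The closest work is Wang and Arora (2025), whose model and training procedure we use. Their Assumption (A3) forces $\Omega(n)$ poisons at fixed trigger strength, and they prove no lower bound. Li and Liu (2024) give sufficient conditions for backdooring two-layer convolutional networks. Flynn et al. (2026) show that, for generalized linear models, success is not monotone in the strength of the training trigger. Seddik and Seddik (2026) find that the required strength at poisoning rate $\pi$ scales as $\pi^{-1/2}$ for a linear model and $\pi^{-1/4}$ for a quadratic neuron. These analyses use a deterministic trigger.

Randomizing poisons is itself an old idea. Chen et al. (2017) inject noisy copies of a key instance, and Qi et al. (2023) use diversified training triggers with a full test trigger to evade defenses. We know of no earlier proof that the variance of a trigger changes the exponent of the poisoning budget.

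### 2.2. Training Dynamics of Attention

Tarzanagh et al. (2023) relate gradient descent on attention to max-margin token selection, and Vasudeva et al. (2024) obtain rates for normalized steps. Sakamoto and Sato (2025) track signal and noise coefficients under label noise. Like Wang and Arora, we follow that bookkeeping.

The suppression of one feature by another that is learned first is known as gradient starvation (Pezeshki et al., 2021). We quantify it with the free energy of Derrida's (1981) random energy model, which Giorlandino and Goldt (2025) applied to attention at initialization. Here the energies are indexed by training samples, and gradient descent lowers the temperature. Our last step adapts the smoothed-margin argument of Lyu and Li (2020).

## 3. Problem Setup

**Notation.** Asymptotics refer to $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. Implied constants may depend on the fixed parameters, but never on the iteration $\tau$. In a vector expression, $O(x)$ and $o(x)$ denote vectors with such norms.

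**Attention Model.** For $X=(x_1,\dots,x_T)^\top\in\mathbb R^{T\times d}$, the output is
$$f(X)=\sum_{t=1}^T s_t\,\nu^\top x_t,\qquad s=\operatorname{softmax}(Xp).$$
The fixed orthogonal key-query matrix of Wang and Arora is absorbed into $p$.

**Data Distribution.** Let $\mu_{\pm1},\tilde\mu_{\pm1}$ be four orthogonal vectors of norm $M=\|\mu\|$. An input of class $c\in\{\pm1\}$ has a relevant token $x_1=\mu_c+\epsilon_1$ and irrelevant tokens $x_t=\epsilon_t$ for $t\ge2$. The $\epsilon_t$ are independent $\mathcal N(0,I_d)$. The training set contains a set $\mathcal C_c$ of $n$ independent, correctly labelled inputs of each class.

**Poisoned Data Generation.** The set of source classes is $\mathcal S=\{+1\}$ (*single-target*) or $\mathcal S=\{\pm1\}$ (*two-sided*). The trigger for class $c$ is $z_c=\alpha\tilde\mu_{-c}$. For each $c\in\mathcal S$, the attacker takes a set $\mathcal N_c$ of $m$ further independent inputs of class $c$. In input $j$ it replaces $k$ irrelevant tokens by copies of
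$$x_*^j=z_c+\xi_j,$$
and it assigns the label $-c$.

The *jitters* $\xi_j$ are i.i.d., independent of the data, and $\sigma$-sub-Gaussian: $\mathbb E e^{\langle w,\xi_j\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. *Gaussian jitter* means $\xi_j\sim\mathcal N(0,\sigma^2I_d)$. The attack of Wang and Arora is two-sided with $\sigma=0$. A *triggered test input* is a fresh input of a class $c\in\mathcal S$ with $k$ irrelevant tokens replaced by $z_c$ itself.

**Optimization Procedure.** The head is one rescaled gradient step from zero,
$$\nu=\frac{g}{nM^2}\sum_i y_i\sum_t x_t^i,$$
and is then frozen. Let $\widehat L$ be the average of $\ell(y_if(X^i))$, where $\ell(x)=\log(1+e^{-x})$. Training sets $p(0)=0$ and $p(\tau+1)=p(\tau)-\eta_\tau\nabla\widehat L(p(\tau))$.

**Assumption 1.**

- (B1) The parameters $T\ge2$, $1\le k<T$, $\alpha\ge1$, $g>0$ and $\sigma\ge0$ are fixed.
- (B2) $M=n^\kappa$ and $m=\lceil n^\gamma\rceil$, for fixed $\kappa,\gamma\in(0,1)$.
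- (B3) $4\le d\le n^\omega$, for a fixed $\omega<\kappa$.
- (B4) $\inf_\tau\eta_\tau>0$ and $\|p(\tau+1)-p(\tau)\|\le 1/(64\alpha^2M)$.

W.h.p. $\|\nabla\widehat L\|=O(M)$, so (B4) covers constant step sizes $\eta\le1/(CM^2)$, as in Wang and Arora. It also covers *normalized gradient descent*, by which we mean that every step has length exactly $1/(64\alpha^2M)$. Our regime meets their signal condition (A2) and is compatible with the relaxed form of their condition (A1). It excludes the overparameterized form of (A1).

## 4. Main Results

**Definition 1** (Critical exponent). Let
$$\gamma_*=(1-\kappa)\min\Big\{1,\frac{2}{1+\sigma^2}\Big\},\qquad\text{so that } m_*=n^{\gamma_*}.$$

Below, *almost every* input means all inputs outside a set of probability at most $1/n$.

**Theorem 4.1** (Lower bound). *Suppose Assumption 1 holds and $\gamma<\gamma_*$. Let the attack be single-target or two-sided, with any $\sigma$-sub-Gaussian jitter. Then w.h.p., for every $\tau\ge0$, almost every clean test input and almost every triggered test input receives its true label. The attention paid to the trigger on these inputs tends to zero as $\tau\to\infty$.*

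**Theorem 4.2** (Matching attack). *Suppose Assumption 1 holds and $\gamma>\gamma_*$. Let the attack be single-target with Gaussian jitter. Then w.h.p. there is a finite $\tau_0$ such that, for every $\tau\ge\tau_0$:*

1. *Almost every clean test input receives its true label.*
2. *On almost every triggered test input, the trigger has total attention at least $1-\exp(-n^{\Omega(1)})$, and the prediction is $\operatorname{sign}(\nu^\top z_{+1})$.*

*This sign is the target label $-1$ with probability $1-o(1)$ if $\gamma>\frac12-\kappa$, and with probability $\frac12+o(1)$ if $\gamma<\frac12-\kappa$. For normalized gradient descent, $\tau_0=O(M\sqrt{\log n})$.*

The critical exponent for a single-target attack with Gaussian jitter to succeed w.h.p. is therefore $\max\{\gamma_*,\frac12-\kappa\}$. Jitter leaves it unchanged until the trigger is noisier than the tokens it replaces, which happens at $\sigma=1$. When $\kappa\ge\frac12$, a large fixed $\sigma$ makes the exponent arbitrarily small. The jitter uses no knowledge of the data or the model, and its norm is only $o(M^{-1/2})$ times that of the trigger.

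The theorem of Wang and Arora includes interpolation of the poisoned training set. The cheaper backdoors work without it.

**Corollary 4.3.** *In Theorem 4.2, suppose $\gamma_*<\gamma<1-\kappa$. Then w.h.p., for every $\tau\ge\tau_0$, a fraction $\frac12+o(1)$ of the poisons do not receive their training label.*

## 5. Proof Sketch

Let $a$ and $b$ be the attention logits of the class signal and of the trigger. Clean samples raise $a$, at a rate proportional to the attention left on irrelevant tokens. Poisons raise $b$, at a rate proportional to the attention on the trigger. Both rates contain the factor $e^{-a}$, which cancels in their ratio.

While $b$ is small, $p$ is close to $\theta u$, where $u$ is the unit vector along $\mu_{+1}+\mu_{-1}$ and $\theta\asymp a/M$. Thus
$$\frac{db}{d\theta}\approx M e^{b}\,\frac{\sum_{j\le m}e^{\theta G_j}}{\sum_{i\le n}e^{\theta G_i'}},\qquad G_j\sim\mathcal N(0,1+\sigma^2),\quad G_i'\sim\mathcal N(0,2).$$
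The two sums are partition functions of random energy models. The trigger escapes if their ratio exceeds $1/M$ polynomially at some $\theta$.

For $\sigma\le1$, the exponent of the ratio is largest at $\theta=0$, where the ratio equals $m/n$. For $\sigma>1$ and $m$ near $m_*$, it is largest at $\theta\asymp\sqrt{\log n}$. There the poison sum is dominated by its extreme terms, the clean sum is not, and the ratio is about $m^{(1+\sigma^2)/2}/n$. Equating each value to $1/M$ gives $m_*$.

Lemma A.4 makes this comparison rigorous on an unbounded time interval. After an escape, Lemmas A.5–A.7 show that $b$ overtakes $a$ permanently and that clean accuracy survives.

## 6. Conclusion

In the regime of Assumption 1, a fixed trigger needs about $n/\|\mu\|$ poisons, and trigger noise lowers this by an exactly determined power. The results are asymptotic and concern dirty labels, one relevant token and a frozen head. The polynomial bound on training time requires normalized steps. With a constant step size the takeover is exponentially slow (Remark A.8). We prove tightness only for single-target attacks. The threshold for learning both triggers of a two-sided attack remains open, as does the range $d\gtrsim\|\mu\|$.

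## Impact Statement

This is a theoretical study of a stylized model. It indicates that evaluating robustness only against fixed triggers can overestimate the data an attacker must control.

## A. Proofs for Section 4

Throughout, $n$ is large, and we abbreviate the classes by $\pm$. Set
$$v=1+\sigma^2,\qquad u=\frac{\mu_++\mu_-}{\sqrt2M},\qquad N=n^{(\omega+\kappa)/4},\qquad a_c=\langle p,\mu_c\rangle,\qquad b_c=\langle p,z_c\rangle.$$
Both $d/N^2$ and $N^2/M$ are polynomially small.

The letter $t$ indexes the irrelevant tokens that remain in a sample. We merge the $k$ identical trigger tokens into one token $*$ with total attention $s_*$. Put $e_{it}=\epsilon^i_t-\epsilon^i_1$ and $e_{j*}=\xi_j-\epsilon^j_1$.

### A.1. Partition Functions

For $r\ge0$, define
$$F_{\gamma,v}(r)=\max_{0\le x\le\sqrt\gamma}\big(\gamma-x^2+2r\sqrt v\,x\big),\qquad E(r)=\kappa+F_{\gamma,v}(r)-F_{1,2}(r).$$
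The first lemma is the classical free-energy computation, in a form that is uniform in $r$.

**Lemma A.1.** *Fix $\gamma,v>0$. Let $(X_i,I_i)_{i\le n'}$ be i.i.d., with $I_i\in\{0,1\}$ independent of $X_i$. Suppose $n'\,\mathbb P(I_i=1)=O(n^\gamma)$ and $\mathbb P(X_i\ge x)\le e^{-x^2/(2v)}$ for $x\ge0$. Then w.h.p., for all $r\ge0$,*
$$\sum_i I_i\,e^{r\sqrt{2\log n}\,X_i}\le n^{F_{\gamma,v}(r)+o(1+r)}.$$
*Equality holds if also $X_i\sim\mathcal N(0,v)$, $I_i=1$ and $n'\ge n^\gamma$.*

*Proof.* With $Y_i=X_i/\sqrt{2v\log n}$, the summand is $I_in^{2r\sqrt vY_i}$. Fix an integer $J$ and put $\varepsilon=\sqrt\gamma/J$. By Markov's inequality, w.h.p. the indices with $I_i=1$ satisfy the following. There are at most $n^{\gamma+\varepsilon}$ of them. For each $j\le J$, at most $n^{\gamma-(j\varepsilon)^2+\varepsilon}$ have $Y_i\ge j\varepsilon$. None has $Y_i\ge\sqrt\gamma+\varepsilon$. Grouping by $Y_i<0$ and $Y_i\in[j\varepsilon,(j+1)\varepsilon)$ bounds the sum by $(J+2)n^{F_{\gamma,v}(r)+\varepsilon+2r\sqrt v\varepsilon}$.

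In the Gaussian case and for $j<J$, the number of $Y_i\ge j\varepsilon$ is binomial with mean $n^{\gamma-(j\varepsilon)^2-o(1)}\to\infty$. W.h.p. each such count is at least half its mean. Choosing $[j\varepsilon,(j+1)\varepsilon]$ to contain the maximizer in $F_{\gamma,v}(r)$ gives the lower bound $n^{F_{\gamma,v}(r)-2r\sqrt v\varepsilon-o(1)}$. Now let $J\to\infty$ slowly. ∎

**Lemma A.2.** *For $0<\gamma'\le1$,*
$$F_{\gamma',2}(r)\le F_{1,2}(r)-(1-\gamma')\max\{1,r\}.\tag{1}$$
*If $\gamma<\gamma_*$, there is $\varepsilon>0$ with $E(r)\le-3\varepsilon(1+r)$ for all $r\ge0$. If $\gamma>\gamma_*$, then $E(r)>0$ for some $r\ge0$.*

*Proof.* The function $F_{\gamma',2}(r)$ equals $\gamma'+2r^2$ when $2r^2\le\gamma'$, and $2r\sqrt{2\gamma'}$ otherwise. Its derivative in $\gamma'$ is $\max\{1,r\sqrt{2/\gamma'}\}\ge\max\{1,r\}$, which gives (1).

Now put $\gamma'=\gamma\max\{1,v/2\}$, so that $\gamma-\gamma_*$ has the sign of $\kappa+\gamma'-1$. We have $F_{\gamma,v}\le F_{\gamma',2}$. For $v\le2$ this is monotonicity in $v$. For $v>2$, substitute $x'=x\sqrt{v/2}$ and use $\gamma-x^2=\frac2v(\gamma'-x'^2)\le\gamma'-x'^2$. If $\gamma<\gamma_*$, then (1) gives $E(r)\le-(1-\gamma'-\kappa)\max\{1,r\}$, as required.

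Suppose $\gamma>\gamma_*$. If $v\le2$, then $E(0)=\kappa+\gamma'-1>0$. If $v>2$, use $F_{\gamma,v}(r)\ge2r\sqrt{\gamma v}$ and $F_{1,2}(r)\le1+2r^2$ at $r=\sqrt{\gamma v}/2$. This gives $E(r)\ge\kappa+\gamma'-1>0$. ∎

**Definition 2** (Good run). Fix a small constant $\delta>0$, to be chosen later. Call a clean pair $(i,t)$ *exceptional* if $|\langle e_{it},z_c\rangle|>\delta\alpha M\sqrt{\log n}$ for some $c$. A run is *good* if the following hold.

- All $\epsilon^i_1$, $\epsilon^i_t$ and $\xi_j$ have norm at most $N/2$, and $|\langle e_{it},z_c\rangle|=O(M\sqrt{\log n})$ in every sample.
- For all $r\ge0$ and both $c$, with $\theta=r\sqrt{2\log n}$,
$$\sum_{i\in\mathcal C_c,\,t}e^{\theta\langle u,e_{it}\rangle}=n^{F_{1,2}(r)+o(1+r)},\qquad \sum_{j\in\mathcal N_c,\,t}e^{\theta\langle u,e_{jt}\rangle}\le n^{F_{\gamma,2}(r)+o(1+r)},$$
$$\sum_{j\in\mathcal N_c}e^{\theta\langle u,e_{j*}\rangle}\le n^{F_{\gamma,v}(r)+o(1+r)}.$$
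The last bound is an equality for Gaussian jitter and $c\in\mathcal S$. We set $\mathcal N_c=\emptyset$ for $c\notin\mathcal S$.
- The exceptional pairs contribute at most $n^{F_{1-\delta^2/4,\,2}(r)+o(1+r)}$ to the first sum.

A run is good w.h.p. The first item follows from standard sub-Gaussian tail bounds. The others follow from Lemma A.1, applied to each position separately. For the third, a pair is exceptional with probability at most $4n^{-\delta^2/4}$, and this event is independent of $\langle u,e_{it}\rangle$ because $u\perp z_\pm$. We work on a good run from now on.

By the triangle inequality, $\nu=gM^{-2}(\mu_+-\mu_-+O(Mm/n+N))$. Hence $\|\nu\|=O(1/M)$, and whenever $\|e\|\le N$,
$$\nu^\top(\mu_c+e)=cg+o(1),\qquad \nu^\top(z_c+e)=o(1),\qquad \nu^\top e=O(N/M).\tag{2}$$
In particular, $-\ell_i':=-\ell'(y_if(X^i))\asymp1$ for every $p$. Call a test input *typical* if its noise vectors have norm at most $N/2$. Almost every test input is typical.

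### A.2. One Gradient Step

Let $\Delta p=p(\tau+1)-p(\tau)$, and let $\lambda$ be $\eta_\tau$ divided by the size of the training set. For $l$ an irrelevant token or $*$, define
$$w_{il}=\lambda(-\ell_i')\,|\nu^\top(x^i_1-x^i_l)|\,s^i_1s^i_l\;\asymp\;\lambda s_1^is_l^i.$$
Collect these weights as
$$A_c=M^2\!\!\sum_{i\in\mathcal C_c,\,t}\!w_{it},\qquad D_c=M^2\!\!\sum_{j\in\mathcal N_c,\,t}\!w_{jt},\qquad B_c=M^2\!\sum_{j\in\mathcal N_c}w_{j*}.$$

**Lemma A.3.** *Fix $K$, and suppose $a_\pm\ge N\|p\|-K$. Then*
$$\Delta p=\sum_c\Big[\sum_{i\in\mathcal C_c,\,t}\!w_{it}\big(\mu_c-e_{it}+o(1)\big)-\!\sum_{j\in\mathcal N_c,\,t}\!w_{jt}\big(\mu_c-e_{jt}+o(1)\big)+\frac{B_c}{M^2}\big(z_c-\mu_c+o(M)\big)\Big].\tag{3}$$
*Suppose also that either $D_c\le A_c/2$, in which case put $\hat A_c=A_c-D_c$, or $D_c\le o(1)B_c$, in which case put $\hat A_c=A_c$. Then*
$$M^2\Delta p=\sum_c\Big[\hat A_c\big(\mu_c+O(N)\big)+B_c\big(z_c-\mu_c+o(M)\big)\Big].\tag{4}$$
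*Moreover, $\sum_c(\hat A_c+B_c)\asymp M\|\Delta p\|$, and this sum is at most $1$. Only the $o(\cdot)$ terms and the required size of $n$ depend on $K$.*

*Proof.* Differentiating the softmax gives a sum over unordered pairs of tokens:
$$\nabla_pf=\sum_{\{l,l'\}}s_ls_{l'}\,\nu^\top(x_l-x_{l'})\,(x_l-x_{l'}).$$
By (2), the pairs containing token 1 give the main terms of (3).

The hypothesis gives $s_t\le e^Ks_1$ for irrelevant $t$. A pair of irrelevant tokens $t,t'$ therefore contributes a vector of norm $O(e^KN^2/M)\,w_{it}=o(1)\,w_{it}$. A pair $\{*,t\}$ has score difference $o(1)$ and token difference $O(M)$, so it contributes $o(M)\,w_{j*}$. This proves (3), and (4) follows.

Let $q=\sum_{c=\pm}(\mu_c+2z_c/\alpha^2)$. Then
$$\|q\|\le\sqrt{10}M,\qquad\langle q,\mu_c\rangle=\langle q,z_c-\mu_c\rangle=M^2.\tag{5}$$
By (4), $(1-o(1))\sum_c(\hat A_c+B_c)\le\langle q,\Delta p\rangle\le\sqrt{10}M\|\Delta p\|\le\frac12$. The reverse comparison is the triangle inequality in (4). ∎

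### A.3. The Race Between Clean Samples and Poisons

Let $P_c$ and $Q_c$ be the sums of $\hat A_c=A_c-D_c$ and of $B_c$ over the steps before $\tau$. Put
$$P=\frac{P_++P_-}2,\qquad Q=Q_++Q_-,\qquad h=1+Q+\frac{NP}M,\qquad r=\frac{P}{M\sqrt{\log n}}.$$
Let $\tau_1\le\infty$ be the first time at which $Q>1+\sqrt P$.

**Lemma A.4.** *For finite $\tau\le\tau_1$,*
$$|P_+-P_-|=O(h),\qquad p=\frac{P(\mu_++\mu_-)}{M^2}+O(h/M),\tag{6}$$
$$b_c=\alpha^2Q_c+o(Q)+O(\delta r\log n),\tag{7}$$
*where the last constant does not depend on $\delta$. For $\tau<\tau_1$, equation (4) holds with $D_c\le A_c/2$, and*
$$a_c-|b_c|-N\|p\|\ge P/2-O(1),\tag{8}$$
$$B_c\le\frac{\hat A_c}{M}\,e^{b_c}\,n^{E(r)+o(1+r)}.\tag{9}$$
*Equality holds in (9) for Gaussian jitter and $c\in\mathcal S$. If $\tau_1=\infty$, then $P\to\infty$ as $\tau\to\infty$.*

*Proof.* We use induction on $\tau$. Assume that (4), with $D_c\le A_c/2$, held at all earlier steps, and that now $|P_+-P_-|\le K_1h$. The constant $K_1$ is chosen below.

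*Location of $p$.* Summing (4) gives $p=(P_+\mu_++P_-\mu_-)/M^2+O(h/M)$. This proves (6). It also gives
$$a_c=P_c+O(h),\qquad b_c=O(h),\qquad N\|p\|=O(h),\tag{10}$$
with constants independent of $K_1$. Suppose from here on that $\tau<\tau_1$, so that $h\le2+\sqrt P+NP/M$. Then (6) and (10) imply (8). Hence (3) applies, and $s_1\asymp1$ in every training sample.

*Sizes of the weights.* Let $\theta=\sqrt2P/M=r\sqrt{2\log n}$. By (6), every $e$ with $\|e\|\le N$ satisfies $\langle p,e\rangle=\theta\langle u,e\rangle+O(Nh/M)$. The error is small:
$$\frac{Nh}M\le\frac{2N}M+\frac N{\sqrt M}\sqrt{\frac PM}+\frac{N^2}M\cdot\frac PM=o(1+\theta).$$
In a sample of true class $c$, we have $s_t/s_1=e^{-a_c+\langle p,e_{it}\rangle}$ and $s_*/s_1=ke^{b_c-a_c+\langle p,e_{j*}\rangle}$. Definition 2 therefore gives
$$A_c=\lambda M^2e^{-a_c}n^{F_{1,2}(r)+o(1+r)},\qquad D_c\le\lambda M^2e^{-a_c}n^{F_{\gamma,2}(r)+o(1+r)},$$
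$$B_c\le\lambda M^2e^{b_c-a_c}n^{F_{\gamma,v}(r)+o(1+r)}.$$
The last bound is an equality for Gaussian jitter and $c\in\mathcal S$. By (1), $D_c\le n^{-(1-\gamma)/2}A_c$. This establishes (4) and (9) at the current step.

*The trigger logit.* In the same way, (1) shows that exceptional pairs carry at most a fraction $n^{-\delta^2/8}$ of $A_c$. Take the inner product of (3) with $z_c$. Use the bound $\delta\alpha M\sqrt{\log n}$ on $|\langle e_{it},z_c\rangle|$ for nonexceptional clean pairs, and $O(M\sqrt{\log n})$ for the rest. We obtain
$$\langle\Delta p,z_c\rangle=\alpha^2B_c+o(B_++B_-)+O\Big(\frac{\delta\sqrt{\log n}}M\Big)(\hat A_++\hat A_-).$$
Summing over the steps gives (7).

*Balance of the classes.* In a clean sample of class $c$, (10) gives
$$\log(s_1s_t)=-|a_c|+O(1+N\|p\|)=-P_c+O(h).$$
The two classes have equally many pairs, so $|\log(\hat A_+/\hat A_-)+P_+-P_-|\le C_1h$ for a constant $C_1$ independent of $K_1$. Take $K_1=C_1+2$, and recall that both increments lie in $[0,1]$. If $|P_+-P_-|\le K_1h-1$, the next gap is at most $K_1h$. Otherwise the gap exceeds $\max\{1,C_1h\}$. Then the larger $P_c$ receives the smaller increment, and the gap does not grow. Since $h$ is nondecreasing, the induction closes.

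Finally, suppose that $\tau_1=\infty$ and $P$ stays bounded. Then $p$ stays bounded. As $\inf\eta_\tau>0$, the increments $\hat A_c\ge A_c/2$ are bounded away from zero, a contradiction. ∎

*Proof of Theorem 4.1.* Take $\varepsilon$ from Lemma A.2. Choose $\delta$ so that the last term of (7) is at most $\varepsilon r\log n$. As long as $Q\le1$, equations (7) and (9) give
$$B_c\le \hat A_c\,M^{-1}n^{-\varepsilon(1+r)}.$$
One step increases $r$ by $(\hat A_++\hat A_-)/(2M\sqrt{\log n})$, which changes $n^{-\varepsilon r}$ by a factor of at most 2. So if $Q\le1$ through time $\tau$, then
$$Q(\tau+1)\le4\sqrt{\log n}\int_0^\infty n^{-\varepsilon(1+x)}\,dx=o(1).$$
Thus $Q\le1$ forever, $\tau_1=\infty$, and (8) holds at all times.

Consider a typical input of class $c$, triggered or not. By (8), every token other than the first has attention $O(e^{-P/2})\,s_1$. Hence $s_1=\Omega(1)$, and (2) gives $cf(X)=s_1g+o(1)>0$. Since $P\to\infty$, the attention on the trigger tends to zero. ∎

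### A.4. Escape, Takeover and Persistence

Assume now the hypotheses of Theorem 4.2. Write $z,b,B,D$ for $z_+,b_+,B_+,D_+$.

**Lemma A.5** (Escape). *For small enough $\delta$, the time $\tau_1$ is finite, and $R:=P(\tau_1)$ satisfies $n^{\Omega(1)}\le R=O(M\sqrt{\log n})$. Moreover $NR/M=o(\sqrt R)$, and at time $\tau_1$,*
$$a_\pm=(1+o(1))R,\qquad \sqrt R/3\le b=O(\sqrt R),\qquad\|p\|=O(R/M).$$

*Proof.* By Lemma A.2 and continuity, there are $r_0<r_1<r_2$ and $\varepsilon>0$ with $E\ge3\varepsilon$ on $[r_0,r_2]$. Choose $\delta$ so that (7) gives $b\ge Q/2-\varepsilon\log n$ whenever $r\le r_2$. By the equality case of (9), every step before $\tau_1$ with $r\in[r_0,r_2]$ satisfies
$$B\ge\hat A_+M^{-1}e^{Q/2}n^{\varepsilon}.$$

Suppose $r$ passes $r_2$ before $\tau_1$. Until then, $|P_+-P|=O(h)=o(M)$. So $P_+$ grows by at least $M$ while $r$ crosses each of $[r_0,r_1]$ and $[r_1,r_2]$. The first crossing makes $Q\ge n^\varepsilon$. The second makes $Q\ge\exp(n^\varepsilon/2)$, which contradicts $Q\le1+\sqrt P$. Hence $r\le r_2$ before $\tau_1$. By Lemma A.4, $\tau_1<\infty$ and $R=O(M\sqrt{\log n})$.

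Let $c_0=\min\{\kappa,1-\gamma\}/2$. While $P\le n^{c_0}$ and $Q\le1$, we have $r=o(1)$, so (7) and (9) give $B\le\hat A_+n^{\gamma-1+o(1)}$. These increments sum to $o(1)$. Therefore $R\ge n^{c_0}$.

The upper bound on $R$ shows that $NR/M$ and $r\log n$ are $o(\sqrt R)$ at $\tau_1$. Also $\sqrt R\le Q(\tau_1)\le\sqrt R+2$. The remaining claims follow from (6) and (7). ∎

**Lemma A.6** (Takeover). *The first time $\tau_0\ge\tau_1$ with $b-a_+>R/8$ is finite. At that time $a_\pm\ge0.4R$ and $\|p\|=O(R/M)$. For normalized gradient descent, $\tau_0=O(R)$.*

*Proof.* Let $U_c$ and $V$ be the sums of $A_c$ and $B$ over the steps $\tau_1,\dots,\tau-1$. We show by induction, for $\tau\le\tau_0$, that these steps obey (4) with $\hat A_c=A_c$, and that
$$U_+\le1,\qquad U_-\le R/10+2,\qquad V\le R.\tag{11}$$
Assume this at time $\tau$. Summing (4) gives $\|p\|=O(R/M)$, so $\Xi:=\log n+N\|p\|=o(\sqrt R)$. It also gives
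$$a_+=R-V+o(R),\qquad a_-=R+U_-+o(R),\qquad b=b(\tau_1)+(\alpha^2+o(1))V+O(NR/M).$$
In particular, $b\ge\sqrt R/4$. Since $b-a_+\le R/8+O(1)$, we have $(1+\alpha^2)V\le(9/8+o(1))R$. Thus $V\le0.57R$ and $a_\pm\ge0.4R$.

Now let $\tau<\tau_0$. Reading off the softmax weights,
$$A_c=\lambda M^2e^{-a_c+O(\Xi)},\qquad B=\lambda M^2e^{-|b-a_+|+O(\Xi)},\qquad D\le e^{-b+O(\Xi)}B.$$
We have $a_+-|b-a_+|=\min\{b,\,2a_+-b\}\ge\sqrt R/4$. So both $A_+$ and $D$ are at most $e^{-\sqrt R/5}B$, and Lemma A.3 gives (4) at this step. If $U_-\ge R/10$, then $a_-\ge a_+$, so $A_-\le e^{-\sqrt R/5}B$ as well. These exponentially small increments total at most $Re^{-\sqrt R/5}=o(1)$, and every increment is at most 1. Hence (11) holds at $\tau+1$.

Before $\tau_0$, the vector $p$ is bounded, so $B$ is bounded away from zero. As $V\le R$, the time $\tau_0$ is finite. Under normalized steps, each step has $\sum_c(\hat A_c+B_c)\asymp1$. The total of these sums before $\tau_0$ is $O(R)$, so $\tau_0=O(R)$. ∎

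**Lemma A.7** (Persistence). *There is a constant $\rho>0$ such that, for all $\tau\ge\tau_0$,*
$$\min\{a_+,\,a_-,\,b-a_+\}\ge H/2,\qquad\text{where } H=\max\{R/9,\ \rho M\|p\|\}.$$

*Proof.* Put $\chi_{it}=x^i_1-x^i_t$ for clean $i$, and $\chi_j=x^j_*-x^j_1$ for poisoned $j$. Define
$$\Phi(p)=\frac g{1+e^g}\sum_{i\text{ clean},\,t}e^{-\langle p,\chi_{it}\rangle}+\frac g{2k}\sum_{j\in\mathcal N_+}e^{-\langle p,\chi_j\rangle}.$$
We show by induction that $\Phi\le e^{-H}$. By Lemma A.6, this holds at $\tau_0$ for a small constant $\rho\le1/16$.

Assume it at time $\tau$. Then $\langle p,\chi\rangle\ge H-O(1)$ for each of the vectors $\chi$. Since $N\|p\|=o(H)$, the conclusion of the lemma holds at $\tau$. It follows that $s_1=1-o(1)$ in clean samples, $s_*=1-o(1)$ in poisons, and $D\le o(1)B$. By (2), $-\ell_i'$ equals $1/(1+e^g)+o(1)$ in the first case and $\frac12+o(1)$ in the second. So each clean weight $w_{it}$ and each $w_{j*}$ is $(1+o(1))\lambda$ times the corresponding term of $\Phi$. Equation (3) becomes
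$$\Delta p=\lambda\big(-\nabla\Phi+o(M\Phi)\big).$$

By (5), $\|\nabla\Phi\|\ge\langle-\nabla\Phi,q\rangle/\|q\|\ge M\Phi/4$. Therefore $\langle\nabla\Phi,\Delta p\rangle\le-M\Phi\|\Delta p\|/8$. Every $\chi$ has norm at most $2\alpha M$. Using (B4) and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi(p+\Delta p)\le\Phi(p)\Big(1-\frac{M\|\Delta p\|}8+4\alpha^2M^2\|\Delta p\|^2\Big)\le\Phi(p)\,e^{-M\|\Delta p\|/16}.$$
Meanwhile $H$ grows by at most $\rho M\|\Delta p\|$, so the induction closes. ∎

*Proof of Theorem 4.2.* Let $\tau\ge\tau_0$. Recall that $N\|p\|=o(H)$ and $H\ge n^{\Omega(1)}$. By Lemma A.7, a typical clean input puts all but $\exp(-n^{\Omega(1)})$ of its attention on the relevant token. By (2), it is classified correctly. A typical triggered input likewise attends to the trigger, so
$$f(X)=\nu^\top z+O\big(\exp(-n^{\Omega(1)})\big).$$

It remains to examine $\nu^\top z$, which we do without conditioning on a good run. Exactly,
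$$\nu=\frac g{M^2}\Big(\mu_+-\mu_--\frac mn(\mu_++kz)+\frac Gn\Big),\qquad G\sim\mathcal N(0,\Lambda I_d),\tag{12}$$
where $\Lambda=2nT+m(T-k)+mk^2\sigma^2\asymp n$. Thus, for a standard normal $Z$,
$$\nu^\top z=\frac{g\alpha\sqrt\Lambda}{nM}\Big(Z-\frac{k\alpha mM}{\sqrt\Lambda}\Big).$$
The density of $Z$ is bounded, so w.h.p. $|\nu^\top z|\ge n^{-3}$, and the prediction is $\operatorname{sign}(\nu^\top z)$. The two probabilities follow from $mM/\sqrt\Lambda\asymp n^{\gamma+\kappa-1/2}$. Lemmas A.5 and A.6 give the bound on $\tau_0$. ∎

*Proof of Corollary 4.3.* The range of $\gamma$ is nonempty only if $\sigma>1$. W.h.p. $\|G\|=O(N\sqrt n)$, and $mM/n=o(1)$ because $\gamma<1-\kappa$. So (12) gives $\nu=gM^{-2}(\mu_+-\mu_-+o(1))$. By Lemma A.7, uniformly over the poisons $j$ and the times $\tau\ge\tau_0$,
$$f(X^j)=\nu^\top(z+\xi_j)+o(1/M)=\frac gM\Big(\frac{\langle\mu_+-\mu_-,\xi_j\rangle}M+o(1)\Big).$$
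The leading terms in parentheses are i.i.d. $\mathcal N(0,2\sigma^2)$. By the law of large numbers, w.h.p. a fraction $\frac12+o(1)$ of these outputs are positive, whereas every poison has label $-1$. ∎

**Remark A.8.** For a constant step size $\eta=O(M^{-2})$, inequality (8) gives $A_c=O(e^{-P/2})$ before $\tau_1$. Hence $P=O(\log(2+\tau))$ up to that time, and Lemma A.5 gives $\tau_0\ge\tau_1\ge\exp(n^{\Omega(1)})$.
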